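# A Complexity Dichotomy for Answer Set Checking in Monadic Disjunctive Logic Programs

Claude

*Autonomous unpublished manuscript*

Checking an answer set of a disjunctive logic program is co-NP-complete in general, and this is what lifts reasoning to the second level of the Polynomial Hierarchy. Systems such as DLV avoid the expensive check when a sufficient condition, such as head-cycle freeness, holds. This paper gives an exact criterion for all *monadic* programs. These are the function-free programs without built-ins in which derived predicates and negated predicates have arity at most one. Input predicates may have any arity, and rules need not be guarded or connected.

We prove that for every fixed monadic program, answer set checking is in P or co-NP-complete, and that the case can be computed from the program. When the input of the program is produced by a ground disjunction-free program, brave reasoning is in NP in the first case and $\Sigma_2^P$-complete in the second. With weak constraints, it is in $\Delta_2^P$ and $\Delta_3^P$-complete, respectively. Unless P = NP, the dichotomy fails if inequality, negated input predicates of arbitrary arity, or derived predicates of arbitrary arity are admitted.

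## 1. INTRODUCTION

Disjunctive logic programs under the answer set semantics [Gelfond and Lifschitz 1991] express every $\Sigma_2^P$ property of finite structures [Eiter et al. 1997]. They owe this power to minimality: to accept a candidate answer set, one must rule out exponentially many smaller models.

Leone et al. [2002] organized the DLV system around this observation. They distinguish three sources of complexity, namely search, minimality and optimization, and they aim to pay for each only when it is present. For minimality they rely on head-cycle freeness (HCF) [Ben-Eliyahu and Dechter 1994], and they point out that, for unrestricted programs, it is undecidable whether an encoding is easy. They also observe that, among their fragments without weak constraints, hard answer set checking always comes with $\Sigma_2^P$-hard brave reasoning. This raises the question of whether there is a broad class of programs for which the need for a minimality check can be determined exactly, program by program.

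Several sufficient conditions beyond HCF are known, including head-elementary-loop freeness [Gebser et al. 2011] and small backdoors [Fichte and Szeider 2015]. Complete classifications have mostly concerned propositional languages. They cover rule arities [Truszczyński 2011] and nontrivial, additional and minimal solutions of Boolean constraints [Creignou and Hébrard 1997; Juban 1999; Kirousis and Kolaitis 2003]. Nordh and Jonsson [2004] treat three-valued circumscription with varying variables.

For programs with variables, cautious reasoning over negation-free monadic programs corresponds to the logic MMSNP [Bienvenu et al. 2014]. It therefore inherits the dichotomy for constraint satisfaction problems (CSPs) [Feder and Vardi 1998; Kun 2013; Bulatov 2017; Zhuk 2020]. Minimality, however, plays no role in that task.

The main contributions of this paper are as follows. Throughout, the monadic program (Definition 2.1) is fixed and the data vary.

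(1) We prove that answer set checking for a monadic program is in P or co-NP-complete, and we give a decidable criterion (Theorem 5.1). The class contains the 2QBF and Strategic Companies encodings of Leone et al.

(2) We show that the criterion also governs the second level. When a monadic program receives its input from a ground disjunction-free program, it either obeys the upper bounds of the HCF fragment or has the complexity of unrestricted disjunction (Theorem 5.2).

(3) We show that, unless P = NP, none of the three restrictions defining monadic programs can be dropped (Theorem 5.3).

Three obstacles separate (1) from the CSP dichotomy. First, a smaller model may differ from the candidate anywhere, and prescribing the place can turn an easy problem into a hard one (Example 2.2). A hardness proof must therefore exclude smaller models hidden inside its own gadgets. Second, unguarded rules require auxiliary information, which may change even though the model does not. We show that all such spurious changes can be deformed into one another, and we carry out the algebra up to deformation. Third, the removal of short cycles must not create a smaller model, even one that omits a single atom.

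Section 2 defines monadic programs. Section 3 translates answer set checking into a homomorphism problem, which is classified in Section 4. Section 5 derives the results on programs, and Section 6 concludes.

## 2. MONADIC PROGRAMS

### 2.1 Syntax and Semantics

A *program* is a finite set of function-free rules

$$a_1 \;\mathtt{v}\; \cdots \;\mathtt{v}\; a_n \;\text{:-}\; b_1,\dots,b_l,\ \text{not } b_{l+1},\dots,\ \text{not } b_m.$$

Rules with $n=0$ are *integrity constraints*. Rules are *safe*: each variable occurs in a positive body atom. The predicates are divided into *input* and *derived* predicates, and only the latter occur in heads. We omit strong negation, which can be expressed by new predicates and integrity constraints.

The *reduct* of a program with respect to a set $M$ of ground atoms is obtained from its ground instantiation in two steps. Delete the rules that contain not $b$ for some $b\in M$, and then delete all negative literals. The set $M$ is an *answer set* if it is a minimal model of the reduct. By safety, enlarging the Herbrand universe does not change the answer sets. Weak constraints, which select the answer sets of least cost, are defined as in [Leone et al. 2002]. They occur only in Section 5.

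DEFINITION 2.1. A program is *monadic* if

(1) every derived predicate has arity at most one;

(2) every predicate occurring under "not" has arity at most one; and

(3) it uses no built-in predicates.

Constants, recursion, unstratified negation and arbitrary disjunctions are allowed.

### 2.2 Main Problem Considered

For a fixed program $\mathcal P$, we study the following problem, which is in co-NP.

**Check($\mathcal P$).** Given a finite set $M$ of ground atoms, decide whether $M$ is an answer set of $\mathcal P\cup M_{in}$, where $M_{in}$ consists of the input atoms of $M$, taken as facts.

It is tempting to fix an atom that a smaller model should omit and to classify the resulting CSP. This gives the wrong boundary.

EXAMPLE 2.2. Consider the following monadic program, which is not HCF on all inputs.

```
p(X) v q(X) :- node(X).
p(X) v p(Y) v p(Z) :- n(X,Y,Z).
q(X) v q(Y) v q(Z) :- n(X,Y,Z).
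p(X) :- f(X,Y), p(Y), q(Y).
q(X) :- f(X,Y).
```

Let *node* and $n$ describe a 3-uniform hypergraph. Add a new constant $a$ with $f(a,y)$ for every node $y$, and let $M$ contain all $p$-atoms and $q$-atoms. Some model inside $M$ omits $p(a)$ exactly if the hypergraph is 2-colorable, which is NP-complete to decide.

Nevertheless, answer set checking is polynomial. Given a model $M$, first try to remove each $q$-atom on its own. If no attempt succeeds, each $q$-atom is the only true head atom of a rule whose body consists of true input atoms. It thus belongs to every model inside $M$. Once the $q$-atoms are fixed, the remaining clauses are dual Horn.

## 3. FROM PROGRAMS TO TEMPLATES

### 3.1 A Reminder of Constraint Satisfaction

Structures are finite, relational and many-sorted. Each relation symbol prescribes the sorts of its arguments, and homomorphisms preserve sorts. A *fact* is a true atom $R(x_1,\dots,x_\rho)$. Products are taken sort by sort, so an element of $A\times A'$ is a pair of elements of the same sort. We identify a subset with the substructure it induces. The structure $\mathbf 1$ has one element of each sort and all possible facts. A homomorphism is *constant* if it factors through $\mathbf 1$.

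The *incidence multigraph* of a structure joins each fact to the element at each of its positions. The structure has *girth greater than* $k$ if this multigraph has no cycle with at most $k$ facts.

A homomorphism $f:E^m\to E$ is *idempotent* if $f(x,\dots,x)=x$. It is *cyclic* if $m\ge2$ and it is invariant under cyclic shifts of its arguments. A structure $E$ without empty sorts is *Taylor* if it admits an idempotent cyclic $f$. We use two known results.

**(T1)** [Bulatov 2017; Zhuk 2020; for many sorts see Bulatov and Jeavons 2003] For a fixed Taylor structure $E$, one can decide in polynomial time whether a given structure has a homomorphism to $E$ with a prescribed value at a prescribed element.

**(T2)** [Bulatov and Jeavons 2001; Barto and Kozik 2012] For finite idempotent algebras $\mathbf D_1,\dots,\mathbf D_l$ of the same type, exactly one of the following holds:

- a subalgebra of some $\mathbf D_i$ maps homomorphically onto a two-element algebra whose operations are projections;
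- the product of the $\mathbf D_i$ has a cyclic term of every prime arity larger than its size.

In particular, being Taylor is decidable. In the second case there are also cyclic terms of all arities $s^j$, for these primes $s$ and $j\ge1$. Indeed, if $f$ and $g$ are cyclic and $f$ has arity $s$, then $f(g(x_0,x_s,\dots),\dots,g(x_{s-1},x_{2s-1},\dots))$ is cyclic.

We also use a notion from the theory of dismantlable structures [Brightwell and Winkler 2000; Larose et al. 2007]. Homomorphisms $f,g:A\to A'$ are *adjacent* if every fact $R(x_1,\dots,x_\rho)$ of $A$ satisfies

$$\{f(x_1),g(x_1)\}\times\dots\times\{f(x_\rho),g(x_\rho)\}\subseteq R^{A'}.$$

In this case, every map that agrees at each element with $f$ or with $g$ is a homomorphism adjacent to both. *Homotopy*, written $\simeq$, is the transitive closure of adjacency. It is preserved by composition on either side and by forming tuples of homomorphisms.

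### 3.2 Templates

DEFINITION 3.1. A *template* is a structure $B$ with a subset $N$ and a homomorphism $0:\mathbf 1\to N$ such that the identity of $N$ is homotopic, as a map $N\to N$, to the constant $0$. The elements of $B$ are called *values*. A value is *active* if it lies outside $N$. A homomorphism to $B$ is *active* if it takes some active value, and *inactive* otherwise.

Active homomorphisms will represent smaller models. Changes at a single constant need a separate notion.

DEFINITION 3.2. A *flip* of a structure $A$ at an element $x$ consists of an active value $a$ and sets $V_y\subseteq N$ for $y\in A$, all of the appropriate sorts, with the following property. Let $a'\in V_y$ or $(y,a')=(x,a)$, and let $R(y_1,\dots,y_\rho)$ be a fact with $y_i=y$. Then $R^B$ contains a tuple with $a'$ at position $i$ and a member of $V_{y_j}$ at every other position $j$.

A structure is *live* if it has a flip or an active homomorphism to $B$.

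Flips can be found in polynomial time, since the largest admissible sets $V_y$ are obtained by repeatedly deleting unsupported values. If $h:A'\to A$ is a homomorphism and $A$ has a flip at $h(x')$, then $A'$ has a flip at $x'$.

### 3.3 The Template of a Program

Fix a monadic program $\mathcal P$. We first remove its constants. Replace each rule by all rules obtained by substituting constants of $\mathcal P$ for any subset of its variables. Then absorb these constants into the predicate names, both in the program and in $M$, and let the remaining variables range over the other constants. This gives an equivalent checking problem for a monadic program.

If there is no unary derived predicate, only constantly many subsets of $M$ need to be tested, and Check($\mathcal P$) is in P. So assume that $p$ is such a predicate. Then $\{p(a)\}$, with $a$ a new constant, is a fixed negative instance.

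*Colorings.* View $M$ as a structure $D$ whose tuples are the input atoms of arity at least two. The elements of $D$ are the constants of $M$, padded so that there are at least two. The *kind* of an element records which unary predicates hold of it in $M$ and which nullary atoms are in $M$. A *color* is a kind together with a subset of its derived predicates, which are to be dropped. The *base color* drops nothing. A *coloring* assigns to each element a color of its kind.

A coloring is *valid* if all colors agree on the nullary predicates and the subset of $M$ that it describes is a model of the reduct. By Definition 2.1, a violation of a rule is determined by the presence of certain tuples and by the colors of boundedly many elements. Hence there is a computable finite set $\mathcal F$ of nonempty colored structures such that a coloring is valid exactly if no member of $\mathcal F$ maps homomorphically into the colored $D$. The set $M$ is an answer set if and only if the base coloring is valid and no other coloring is.

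*Pieces and modes.* The next step follows the idea of Feder and Vardi [1998] of recording small patterns at each element. Let $k\ge2$ bound the number of elements of the members of $\mathcal F$. A *piece* is a connected colored structure with at most $k$ elements, taken up to isomorphism. A *mode* is a set $\mu$ of pieces with two properties:

- it contains a connected component of every member of $\mathcal F$;
- it contains every piece to which one of its members maps.

A coloring *avoids* $\mu$ if no piece in $\mu$ maps into the colored $D$. Equivalently, no piece in $\mu$ occurs there as a substructure, not necessarily induced. A coloring is valid exactly if it avoids some mode.

A *type* of color $c$ is a set of rooted pieces with root color $c$ that contains the one-element piece without tuples. Let $F$ be an uncolored structure on $\{1,\dots,\rho\}$, where $\rho\le k$. Types $t_1,\dots,t_\rho$ are *compatible with* $F$ if the following holds.

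> Take a substructure $F'$ of $F$, not necessarily induced, and attach to each $j\in F'$ a separate copy of some member of $t_j$ by its root. If the result $\psi$ is a piece, then $(\psi,i)\in t_i$ for each $i\in F'$.

These are Horn conditions. In each one, either the conclusion is a premise, or it has more tuples than every premise.

*The template $B_{\mathcal P}$.* A sort is a triple $(\kappa,\tau,\beta)$ in which

- $\kappa$ is a kind;
- $\beta$ is a set of base-colored pieces that is disjoint from at least one mode;
- $\tau$ is a type, of the base color of $\kappa$, whose pieces lie in $\beta$.

A mode is *light* for this sort if it is disjoint from $\beta$, and *heavy* otherwise. The values of the sort are the pairs $(\mu,t)$, where $\mu$ is a mode, $t$ is a type whose color has kind $\kappa$, and no piece of $t$ lies in $\mu$. The values $(\mu,\tau)$ with $\mu$ light are identified to a single value $0$.

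There is a relation symbol for each $F$ and each list of $\rho$ sorts that have the same $\beta$ and whose types $\tau_i$ are compatible with $F$. Its relation consists of the tuples $((\mu,t_1),\dots,(\mu,t_\rho))$ with a common mode and with types compatible with $F$. Finally, $N$ consists of the values with a light mode and a base color.

LEMMA 3.3. *$B_{\mathcal P}$ is a template.*

PROOF. List the rooted pieces as $\psi_1,\psi_2,\dots$ by nondecreasing number of tuples. Let $\bar s\subseteq\bar s'$ be tuples of types compatible with $F$. Consider a tuple that lies between them, agrees with $\bar s$ before $\psi_i$, and agrees with $\bar s'$ after $\psi_i$. This tuple is compatible with $F$. Indeed, a conclusion after $\psi_i$ is supplied by $\bar s'$. Any other nontrivial conclusion has all its premises before $\psi_i$ and is supplied by $\bar s$.

For $(\mu,t)\in N$, move from $t$ to $t\cap\tau$ by removing pieces in increasing order. Then move to $\tau$ by adding pieces in decreasing order. Compatible tuples are closed under intersection, so the resulting maps $N\to N$ are homomorphisms and consecutive ones are adjacent. They fix $0$, and hence respect the identification. □

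We record two observations. First, suppose that each fact of a structure $A$ stands for a copy of its $F$ inside $D$. A coloring of $D$ that avoids $\mu$ gives a *canonical homomorphism* $x\mapsto(\mu,t_x)$, where $t_x$ consists of the rooted pieces that map into the colored $D$ at $x$. It is active if $\mu$ is heavy or the coloring is not the base coloring.

Second, an active homomorphism from a connected structure can be assumed to use a single mode. If it uses a heavy mode, it does so everywhere. Otherwise, keep the mode of one active value and replace the values of all other modes by $0$.

LEMMA 3.4. *Given $M$ whose base coloring is valid, one can compute in polynomial time a structure that is live if and only if $M$ is not an answer set.*

PROOF. Give each $x\in D$ the sort consisting of its kind, the rooted pieces that map into the base-colored $D$ at $x$, and all pieces that map into the base-colored $D$. For each tuple of at most $k$ distinct elements, add the fact for the substructure that it induces. The resulting structure $A$ is connected. A second valid coloring gives an active canonical homomorphism.

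Conversely, take an active homomorphism with a single mode $\mu$, and color $D$ accordingly. Every piece that occurs as a substructure lies within one fact. By compatibility it belongs to a type, so it is not in $\mu$. Thus the coloring is valid. It is not the base coloring: for light $\mu$ this follows from activity, and a heavy $\mu$ is not avoided by the base coloring.

Finally, consider a flip at $x$ with value $(\mu,t)$. The binary facts at $x$ show that $\mu$ is light. Recolor $x$ alone with the color of $t$. A piece that occurs away from $x$ lies in $\beta$. A piece that occurs through $x$ lies within a fact, and the supporting tuple of the flip puts it into $t$. Neither is in $\mu$, so this is a second valid coloring. □

LEMMA 3.5. *Given a connected structure $A$ of girth greater than $k$, one can compute in polynomial time a set $M$ that is an answer set if and only if $A$ has no active homomorphism to $B_{\mathcal P}$.*

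PROOF. Obtain $D$ by replacing each fact by its structure $F$, and read the kinds off the sorts. Consider a homomorphism $x\mapsto(\mu,t_x)$ and its coloring. We claim that every piece $\psi$ that occurs as a substructure satisfies $(\psi,x)\in t_x$ for all $x\in\psi$.

We use induction on the number of tuples of $\psi$. The case without tuples is immediate. Otherwise, assign each tuple to a fact that supplies it, and choose a fact that is assigned a tuple containing $x$. Let $F'$ be the component of $x$ among the tuples assigned to that fact. By the girth assumption, removing the tuples of $F'$ splits $\psi$ into components that each contain exactly one element of $F'$. Induction and compatibility give the claim. Consequently, the coloring avoids $\mu$.

Applied to the homomorphism $0$, this shows that the base coloring is valid. So $D$ represents a set $M$. Test whether the base coloring avoids a heavy mode. If it does, the canonical homomorphism is active, and we output the fixed negative instance. Otherwise we output $M$. In that case an active homomorphism yields a second valid coloring by the claim, and canonical homomorphisms give the converse. □

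## 4. THE COMPLEXITY OF TEMPLATES

Let $B$ be a template, and let $b$ be the largest size of a sort.

DEFINITION 4.1. Let $X_0\subseteq B$ contain the values of $0$ and some active value. Then $X_0$ is *easy* if

(1) $X_0^b$ has a flip; or

(2) there are a Taylor structure $E$, with at most $b^b$ elements per sort, and homomorphisms $X_0^b\to E\to B$ whose composition is active.

This property is decidable. In Sections 4.1 to 4.3 we fix such an $X_0$ that is **not** easy and derive a hardness reduction.

### 4.1 A Minimal Retract

A structure $A$ *covers* $A'$ if every element of $A'$ is a value of some homomorphism $A^n\to A'$. Covering is transitive, and the structures covered by $A$ are closed under products and retracts. If $A\subseteq B$, then $n=b$ suffices, because a tuple has at most $b$ distinct entries and arguments can be identified.

For $Y\subseteq B$, let $\mathrm{cl}(Y)$ be the set of all values of homomorphisms from powers of $Y$ to $B$. Among the sets $Y$ that are covered by $X_0$ and contain an active value, choose one with the smallest $\mathrm{cl}(Y)$. Put $X=\mathrm{cl}(Y)$. Then $X_0$ covers $X$, and $\mathrm{cl}(X)=X$.

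Let $O\subseteq X$ be the set of all values of *inactive* homomorphisms from powers of $X$ to $B$. Every endomorphism of $N$ preserves $O$. Hence the identity of $O$ is homotopic to $0$ within $O$.

LEMMA 4.2. *Let $A$ be covered by $X$.*

(1) *Every homomorphism $A\to B$ maps into $X$, and it is inactive exactly if it maps into $O$. Homotopic homomorphisms $A\to B$ are both active or both inactive.*

(2) *If $O\subseteq Y\subseteq X$, then every homomorphism $Y^r\to B$ maps $O^r$ into $O$.*

(3) *If $f:A\to B$ is active, then $f(A)\cup O$ covers $X$.*

PROOF. (1) The first sentence follows by composing with the homomorphisms $X^n\to A$. If an active $f$ were adjacent to an inactive $g$, the sets $V_y=\{g(y)\}$ would give a flip of $A$. It would pull back to a flip of $X_0^b$, which is impossible.

(2) The restriction to $O^r$ is homotopic to a constant homomorphism. Constant homomorphisms are inactive, because $\mathbf 1$ is Taylor and $X_0$ is not easy. Now apply (1) to $O^r$.

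(3) The set $Y=f(A)\cup O$ is covered by $X$ and contains an active value. Hence $\mathrm{cl}(Y)\subseteq X$, and minimality gives equality. □

Call an element of $X^n$ *null* if it lies in $O^n$. Call a homomorphism into $X^n$ *null* if all its values are null. The use of a minimal idempotent in the next proof is modeled on tame congruence theory [Hobby and McKenzie 1988].

LEMMA 4.3. *There is a retract $Q$ of $X^b$, containing a non-null element, such that*

(1) *every non-null endomorphism of $Q$ is an automorphism; and*

(2) *for every non-null homomorphism $F:Q^m\to Q$, there is a homomorphism $u:Q\to Q^m$ such that $F\circ u$ is an automorphism.*

PROOF. For a non-null $g:X^m\to X$, let $Z(g)$ consist of the tuples $t\in X^n$, for any $n$, such that $g(\alpha(t))\notin O$ for some homomorphism $\alpha:X^n\to X^m$. If a homomorphism between powers of $X$ sends $t$ into $Z(g)$, then $t\in Z(g)$. In particular, membership depends only on the set of entries of $t$, so there are finitely many sets $Z(g)$. Choose $g$ with $Z=Z(g)$ minimal under inclusion.

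Call a homomorphism between powers of $X$ *thin* if it sends every tuple outside $Z$ to a null element. The map $g$ and all null maps are thin. Thin maps are closed under tupling and under composition, on either side, with homomorphisms between powers of $X$. For composition on the left this uses Lemma 4.2(2). A non-null thin map $f:X^n\to X$ satisfies $Z(f)\subseteq Z$, and therefore $Z(f)=Z$.

By Lemma 4.2(3), every element of $X$ has the form $h(y_1,\dots,y_r)$, where $h:Y^r\to X$ and $Y=g(X^m)\cup O$. Each $y_i$ is a value of a thin map $f_i$ into $Y$. By Lemma 4.2(2), $h\circ(f_1\times\dots\times f_r)$ is thin. Tupling and identifying arguments, we see that every element of $X^b$ is a value of a thin endomorphism of $X^b$.

Start from a non-null element and repeatedly take preimages under such endomorphisms. All these elements are non-null, and eventually one repeats. So some thin endomorphism has a non-null fixed point, and a suitable power of it is a non-null thin retraction. Choose such a retraction $e$ with the smallest image, and let $Q$ be this image. Every non-null $q\in Q$ lies in $Z$, since $e(q)=q$.

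Let $F:Q^m\to Q$ be non-null. The map $F'=F\circ(e\times\dots\times e)$ equals $F'\circ(e\times\dots\times e)$, so it is thin. Some coordinate $f$ of $F'$ is non-null and thus has $Z(f)=Z$. We obtain:

$$\text{for each non-null } q\in Q \text{ there is } u:Q\to Q^m \text{ with } F(u(q)) \text{ non-null.}\tag{1}$$

Apply this repeatedly to a non-null endomorphism $\nu$ of $Q$. It gives a sequence of non-null elements $q_{i+1}=\nu(u_i(q_i))$. A repetition yields an endomorphism of the form $\nu\gamma$ with a non-null fixed point. A suitable power of $\nu\gamma$, composed with $e$, is a non-null thin retraction with image inside $\nu(Q)$. By minimality, $\nu$ is bijective, and hence an automorphism. This proves the first assertion, and the second follows from it and Equation (1). □

Let $G$ be the automorphism group of $Q$, with identity $1$. From now on, $0$ also denotes the constant map $e\circ 0$ into $Q$. By Lemma 4.2, the following holds for homomorphisms into $Q$ from any structure covered by $X$:

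**(H1)** The null homomorphisms form a single homotopy class, namely that of $0$.

Suppose that an endomorphism $\nu\neq1$ were adjacent to $1$. Changing $1$ to $\nu$ at a single element would give an endomorphism that is not injective and, by (H1), not null. This contradicts Lemma 4.3. Hence:

**(H2)** An automorphism of $Q$ is homotopic only to itself.

Finally, some coordinate map $\gamma:Q\to B$ is active, say at $q^*$. As $X_0$ covers $Q$ and is not easy, $Q$ is not Taylor.

### 4.2 Decoders and Blocks

Write $\delta:Q\to Q^m$ for the diagonal map, for any $m$, and $\pi_i$ for the projections. Let $\varphi$ be a homomorphism into a power of $Q$, defined on a substructure of $Q^m$ that contains the diagonal. It is *pinned* if $\varphi\delta=\delta$.

A *family* is a sequence of substructures $K_m\subseteq Q^m$, each containing the diagonal, such that every pinned homomorphism $K_m\to Q^r$ maps into $K_r$. A *decoder* for the family assigns an index $\xi(\varphi)\in\{1,\dots,m\}$ to each pinned $\varphi:K_m\to Q$, in such a way that homotopic maps have the same index and

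$$\xi(\pi_i)=i,\qquad \xi(\varphi\circ(\varphi_1,\dots,\varphi_m))=\xi(\varphi_{\xi(\varphi)}).$$

LEMMA 4.4. *If a family has no decoder, then there is a prime $s$ such that, for every $j\ge1$, some pinned homomorphism $K_{s^j}\to Q$ is cyclic.*

PROOF. Maps that select and repeat coordinates are pinned. Hence $K_m=D_1^m\cup\dots\cup D_l^m$, where the $D_i$ are the maximal sets of entries of tuples in the family.

Each $D_i$ is closed under every pinned $\varphi:K_m\to Q$. To see this, take a tuple that begins with the given arguments and lists all of $D_i$. Apply the pinned map $\bar x\mapsto(\bar x,\varphi(x_1,\dots,x_m))$ and use maximality. Thus the pinned maps, which are closed under composition, turn the $D_i$ into idempotent algebras.

The second case of (T2) gives the cyclic maps. In the first case, let $\xi(\varphi)$ be the coordinate onto which $\varphi$ projects in the two-element algebra. The two equations are then clear.

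By (H2), a map homotopic to a pinned map is pinned. Adjacent maps are connected by changes at one element at a time. Two different projections disagree on at least two tuples, so such a change preserves $\xi$. □

Since $Q$ is not Taylor, the family of full powers $Q^m$ has a decoder $\xi$, which we fix. Full powers are unsuitable as gadgets, because a homomorphism can be null on the diagonal and non-null elsewhere. We now find retracts on which this cannot happen.

A *block* is a retract $J$ of some $Q^m$ that contains the diagonal and has the following property.

> For all homomorphisms $F:Q^m\times Q^l\to Q$, $u:Q\to J$ and $w:Q\to Q^l$ (where $l\ge0$) with $F(u,w)\in G$, there is an endomorphism $c$ of $Q$ with $F(\delta c,w)\in G$.

Here $F(u,w)$ denotes the endomorphism $x\mapsto F(u(x),w(x))$.

Let $H_m$ be the monoid of pinned maps $h=(h_1,\dots,h_m):Q^m\to Q^m$ with $\xi(h_i)=i$ for all $i$. Choose $p_m\in H_m$ with the smallest image $J_m$. Passing to a power, we may assume that $p_m$ is a retraction. By minimality, $p_mh$ permutes $J_m$ for every $h\in H_m$.

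LEMMA 4.5. *$J_m$ is a block.*

PROOF. Let $F(u,w)\in G$ with $u:Q\to J_m$. Let $I$ be the set of indices $i$ such that $h_iu\in G$ for all $h\in H_m$. The components of a member of $H_m$ can be chosen independently. So there is $h\in H_m$ such that $v=hu$ has a null component $v_i$ for every $i\notin I$.

Since $p_mh$ permutes $J_m$, some $h'\in H_m$ makes $h'h$ the identity on $J_m$. Replace $F(\bar x,\bar y)$ by $F(h'(\bar x),\bar y)$. This does not change any $F(\delta c,w)$, and now $F(v,w)\in G$. If $I$ is empty, then $v\simeq\delta0$, and we take $c=0$.

Otherwise, fix $i_0\in I$. After composing $u$, $v$ and $w$ on the right with $v_{i_0}^{-1}$, we may assume $v_{i_0}=1$. For every idempotent $f:Q^n\to Q$ we have

$$f(v_{i_1},\dots,v_{i_n})\in G\quad\text{whenever } i_{\xi(f)}\in I,\tag{2}$$

because $f(h_{i_1},\dots,h_{i_n})$ is a pinned map with index $i_{\xi(f)}$.

Put $v'_i=v_i$ for $i\in I$, and $v'_i=1$ otherwise. Suppose that $d=F(z_1,\dots,z_m,w)\in G$ for endomorphisms $z_i$. Then

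$$f(x_1,\dots,x_m,y)=d^{-1}F(z_1x_1,\dots,z_mx_m,wy)$$

is idempotent. Every entry of $(v'_1,\dots,v'_m,1)$ is some $v_i$ with $i\in I$. So Equation (2) gives $F(z_1v'_1,\dots,z_mv'_m,w)\in G$.

Start with $z=v$ and apply this step $|G|-1$ times. Using (H1) and (H2), we obtain $d_0=F(z,w)\in G$, where now $z_i=1$ for $i\in I$ and $z_i=0$ otherwise. If $I$ contains all indices, take $c=1$.

Otherwise, fix $i_1\notin I$. Define $s(x,y)=d_0^{-1}F(x_1,\dots,x_m,wx)$, where $x_i=x$ for $i\in I$ and $x_i=y$ otherwise. Then $s(1,0)=1$. If $s(1,1)\in G$, we again take $c=1$. So suppose that $s(1,1)$ is null, and let

$$t(x,y,z)=s(x,s(y,z)).$$

The map $(x,y)\mapsto t(x,y,y)$ is homotopic to $(x,y)\mapsto s(x,0)=x$. Hence $t$ is idempotent and $\xi(t)=1$. Equation (2) gives $t(v_{i_0},v_{i_0},v_{i_1})\in G$. But $s(1,v_{i_1})=1$ by (H1) and (H2), so this endomorphism is $s(1,1)$, which is null. This is a contradiction. □

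From now on, let $K_m$ consist of all values of pinned homomorphisms from blocks to $Q^m$. These structures form a family. The image of a block under the coordinatewise action of $c\in G$ is a block, and the conjugate of a pinned map is pinned. So $G$ acts coordinatewise on each $K_m$.

LEMMA 4.6. *The family $(K_m)$ has a decoder.*

PROOF. Suppose not, and take $s$ from Lemma 4.4. Write $p=p_s$ and $J=J_s$. Let $\sigma$ be the cyclic shift of $Q^s$, given by $\sigma(t)_i=t_{i+1}$. Since $(p\sigma)^s\in H_s$, the map $\theta=p\sigma$ permutes $J$. It is pinned, and every pinned $\varphi:J\to Q$ satisfies

$$\xi(\varphi\theta p)=\xi((\varphi p)\circ(\sigma p))\equiv\xi(\varphi p)+1\pmod s.$$

Choose an integer $a\geq 1$ not divisible by $s$, and a power $n>1$ of $s$, such that $\eta=\theta^a$ satisfies $\eta^n=\mathrm{id}$ on $J$.

The map $(\pi_1,\pi_1\eta,\dots,\pi_1\eta^{n-1})$ is pinned and defined on a block, so it maps into $K_n$. Compose it with a cyclic pinned map $K_n\to Q$. The result is a pinned $\varphi:J\to Q$ with $\varphi\eta=\varphi$. But $\xi(\varphi\eta p)\equiv\xi(\varphi p)+a \pmod s$, a contradiction. □

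### 4.3 The Reduction

We reduce from 3-colorability of connected graphs of maximum degree four, which is NP-complete [Garey et al. 1976]. The layout is the usual one in the algebraic theory of CSPs (cf. [Barto et al. 2021]), with two changes. We use $K_m$ instead of full powers, and we join gadgets by adjacency instead of identification.

LEMMA 4.7. *Given such a graph $\Gamma$, one can compute in polynomial time a structure $W$ and an element $z\in W$ with the following properties.*

(1) *Each element occurs in a bounded number of facts, and $W$ has no flip.*

(2) *If $\Gamma$ is 3-colorable, some homomorphism $W\to B$ is active at $z$.*

(3) *If $W$ has an active homomorphism to $B$, then $\Gamma$ is 3-colorable.*

PROOF. Index the coordinates of $K_6$ by the pairs $(i,j)$ of distinct colors. Define $\iota_1,\iota_2:K_3\to K_6$ by $\iota_1(t)_{(i,j)}=t_i$ and $\iota_2(t)_{(i,j)}=t_j$.

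Orient the edges of $\Gamma$, and take a separate copy of $K_6$ for each edge $a$. For an endpoint $v$ of $a$, let $\iota_{a,v}$ be the corresponding map of $K_3$ into that copy. Let $\delta_a$ be the diagonal map into that copy. Whenever edges $a,a'$ share an endpoint $v$, add the facts needed to make $\iota_{a,v}$ and $\iota_{a',v}$ adjacent. This defines $W$. Fix an edge $a_0$ and put $z=\delta_{a_0}(q^*)$.

The group $G$ acts on $W$ coordinatewise. Since $\Gamma$ is connected, all maps $\delta_a$ are homotopic.

(1) The degree bound is clear. The structure $W$ is covered by $Q$, and hence by $X_0$, so it has no flip.

(2) Project each copy onto the coordinate given by the colors of the endpoints of its edge. At each vertex $v$, the compositions with the maps $\iota_{a,v}$ coincide, so the added facts are preserved. Compose with $\gamma$.

(3) Let $f:W\to B$ be active. By Lemma 4.2(3), $f(W)\cup O$ covers $Q$. Hence there is a non-null homomorphism $W^r\times O^{r'}\to Q$, where a dummy argument ensures $r\ge1$. Setting the last $r'$ arguments to $0$ gives a homotopic map. So there is a non-null $F:W^r\to Q$.

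Take a tuple at which $F$ is non-null. Its $i$-th entry is a value of a pinned map from some block into the copy of some edge $a_i$. Compose $F$ with these $r$ maps and with the retractions onto the blocks. By Lemma 4.3(2), there are homomorphisms from $Q$ to the $r$ blocks on which this composition yields an automorphism. Apply the block property to each of them in turn. We obtain endomorphisms $c_i$ of $Q$ with

$$d=F(\delta_{a_1}c_1,\dots,\delta_{a_r}c_r)\in G.$$

Let $\alpha_i:W\to W$ be the action of $c_i$ if $c_i\in G$, and the constant map $\delta_{a_0}0$ otherwise. Then $\alpha_i\delta_a\simeq\delta_{a_i}c_i$ for every edge $a$. By (H2), the homomorphism

$$F'=d^{-1}F(\alpha_1,\dots,\alpha_r):W\to Q$$

satisfies $F'\delta_a=1$ for every $a$. It is therefore pinned on every copy of $K_6$.

The decoder of Lemma 4.6 now assigns a pair of distinct colors to each edge $a$. The color given to an endpoint $v$ is the index of $F'\iota_{a,v}$. By adjacency, this index does not depend on $a$. We have obtained a proper 3-coloring. □

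### 4.4 Removing Short Cycles

Lemma 3.5 requires large girth. The classical random construction [Erdős 1959; Feder and Vardi 1998] controls only the values that a homomorphism takes frequently. We add an expansion property that controls rare values. Bounded degree lets us do without a general derandomization such as that of Kun [2013].

LEMMA 4.8. *Fix $B$, $k$ and a bound on the number of facts per element. Given a structure $W$ obeying this bound, one can compute in polynomial time a structure $A$ of girth greater than $k$ and a surjective homomorphism $A\to W$. Moreover, if $A$ has an active homomorphism to $B$, then $W$ is live.*

PROOF. Let $r$ bound the arities, and put $\varepsilon=(2rb)^{-2}$. The elements of $A$ are the pairs $(y,v)$ with $y\in W$ and $v\in[n]$, for a constant $n$. A fact $c=R(y_1,\dots,y_\rho)$ gives rise to the facts $R((y_1,v_1),\dots,(y_\rho,v_\rho))$ for $\bar v$ in a set $E_c\subseteq[n]^\rho$. Besides large girth, we require the following for all $S_1,\dots,S_\rho\subseteq[n]$.

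(a) If all $S_j$ have size at least $\varepsilon n$, then $E_c$ meets $S_1\times\dots\times S_\rho$.

(b) If $1\le|S_i|=s<\varepsilon n$ and $|S_j|\le bs$ for $j\ne i$, then some $\bar v\in E_c$ has $v_i\in S_i$ and $v_j\notin S_j$ for all $j\ne i$.

*Correctness.* Let $f:A\to B$ be active. The *class* of $(y,a)$ is $\{v: f(y,v)=a\}$. Let $(x,a)$ have the largest class among the pairs with an active value, and let $s$ be the size of this class.

If $s\ge\varepsilon n$, assign $a$ to $x$ and a most frequent value to every other element. By (a), this is an active homomorphism on $W$.

Otherwise, let $V_y$ consist of the values whose class at $y$ is larger than $s$. They are all inactive. Consider a class of size $s'\ge s$ at position $i$ of a fact. If $s'<\varepsilon n$, apply (b), taking for each other $S_j$ the union of the classes of size at most $s'$. If $s'\ge\varepsilon n$, apply (a) with the largest classes at the other positions. In both cases we find a supporting tuple whose other entries lie in the sets $V_{y_j}$. Thus $W$ has a flip at $x$.

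*Construction for one fixed structure.* For each triple $(c,i,v)$, choose $d$ independent tuples for $E_c$, with entry $v$ at position $i$ and uniformly random entries elsewhere. Call the triple their *owner*. We show that, for a large constant $d$ and with probability tending to $1$ as $n\to\infty$, every instance of (a) and (b) has two witnesses with the same owner.

For (a), the failure probability per fact is at most

$$2^{rn}\bigl(d(1-\varepsilon^r)^{d-1}\bigr)^{\varepsilon n},$$

which tends to $0$ when $d$ is large. For (b), we may assume $|S_j|=bs$ for $j\neq i$. A random tuple fails with probability at most $rbs/n\le(s/n)^{1/2}$. Since $s/n\le1/4$, for large $d$ the failure probability per fact and position is at most

$$\sum_{1\le s<\varepsilon n}\Bigl((3n/s)^{rb}\,d\,(s/n)^{(d-1)/2}\Bigr)^s\le\sum_{1\le s<\varepsilon n}(s/n)^s=o(1).$$

Next consider a connected set of $m\le2k$ chosen facts, with total arity $\ell$, on $v$ elements. If its incidence multigraph has two independent cycles, then $v\le\ell-m-1$. The expected number of such sets is $O(n^{v}n^{-(\ell-m)})=O(1/n)$. So, with probability tending to $1$, facts on different short cycles have no element in common. Delete one fact from each short cycle. Each owner loses at most one tuple, so (a) and (b) survive.

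*Construction for all $W$.* Greedily label the elements of $W$ with a bounded number of labels, so that distinct elements in equal or intersecting facts have distinct labels. Let $W^*$ be the fixed structure whose elements are the pairs of a sort and a label, and which has all possible facts. Suitable $n$ and sets $E_c$ for $W^*$ exist and can be found once by exhaustive search.

For each fact of $W$, use the set belonging to its image in $W^*$. The induced map from $A$ to the structure built over $W^*$ is locally injective on the incidence multigraph. It sends a cycle to a closed walk without backtracking. Hence $A$ has girth greater than $k$. □

### 4.5 The Classification

Let $\mathcal D$ be a set of pairs $(\sigma,L)$, where $\sigma$ is a sort and $L$ is a set of values of that sort containing $0$. The template $B_{\mathcal D}$ has these pairs as its sorts. The sort $(\sigma,L)$ is a full copy of $\sigma$, and the relations, $N$ and $0$ are copied from $B$ in all possible ways. Let $X_{\mathcal D}\subseteq B_{\mathcal D}$ consist of $L$ in each sort $(\sigma,L)$.

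Call $B$ *tame* if every $X_{\mathcal D}$ that contains an active value is easy in $B_{\mathcal D}$. There are finitely many sets $\mathcal D$, so tameness is decidable.

THEOREM 4.9. *If $B$ is tame, then liveness is decidable in polynomial time. Otherwise, for every $k$, it is NP-hard to decide whether a connected structure of girth greater than $k$ has an active homomorphism to $B$.*

PROOF. *Membership.* Given $A$, first test for flips. Then maintain a list $L_x$ for each element $x$, containing all values that homomorphisms $A\to B$ take at $x$. Initially $L_x$ is the whole sort. If no list contains an active value, reject.

Otherwise, let $\mathcal D$ consist of the pairs of sorts and lists in use. View $A$ as a structure in the signature of $B_{\mathcal D}$, and put $X=X_{\mathcal D}$. Easiness provides an element $(d_1,\dots,d_b)\in X^b$ and a test on pointed structures which $X^b$ passes at this element. The test asks either for a flip at the point, or for a homomorphism to the Taylor structure $E$ with a prescribed value at the point, whose image in $B$ is active. In both cases:

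- the test takes polynomial time, by (T1) in the second case;
- a structure that passes the test is live;
- a pointed structure passes if it maps to one that passes.

Choose $x\in A$ with the same sort as the $d_i$. For $0\le j\le b$, test $A_j=A\times X^{b-j}$ at $(x,d_{j+1},\dots,d_b)$. The structure $A_0$ passes, since it projects to $X^b$. If $A_b=A$ passes, accept.

Otherwise, there is a $j$ such that $A_j$ passes and $A_{j+1}$ does not. A homomorphism $f:A\to B$ with $f(x)=d_{j+1}$ would give a pointed homomorphism $A_{j+1}\to A_j$, namely $(y,\bar a)\mapsto(y,f(y),\bar a)$. So no such $f$ exists. Delete $d_{j+1}$ from $L_x$ and repeat. The number of rounds is linear in the size of $A$.

*Hardness.* Apply Lemma 4.7 to an $X_{\mathcal D}$ that is not easy, and forget the refinement of the sorts. This changes neither homomorphisms nor flips. Then apply Lemma 4.8, and output the connected component of an element above $z$.

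If $\Gamma$ is 3-colorable, this component has an active homomorphism. Conversely, an active homomorphism on the component extends by $0$ to the other components. Then $W$ is live. Since it has no flip, $\Gamma$ is 3-colorable. □

## 5. THE COMPLEXITY OF MONADIC PROGRAMS

### 5.1 Derivation of Complexity Results

Call a monadic program $\mathcal P$ *tame* if it has no unary derived predicate or $B_{\mathcal P}$ is tame.

THEOREM 5.1. *Let $\mathcal P$ be a monadic program. If $\mathcal P$ is tame, then* Check($\mathcal P$) *is in* P. *Otherwise, it is* co-NP-*complete under polynomial-time many-one reductions. It is decidable whether $\mathcal P$ is tame.*

PROOF. The case without unary derived predicates was settled in Section 3.3. In the remaining case, $B_{\mathcal P}$ is computable from $\mathcal P$ and is a template by Lemma 3.3. This gives decidability.

*Membership.* Reject $M$ if its base coloring is not valid. Otherwise, apply Lemma 3.4 and Theorem 4.9.

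*Hardness.* Compose the reductions of Theorem 4.9 and Lemma 3.5. □

In the Guess/Check/Optimize methodology of Leone et al., one part of a program works on what another part has guessed. We model this as follows. A *host* for $\mathcal P$ is a ground disjunction-free program $\Pi$ in which the derived predicates of $\mathcal P$ occur only in integrity constraints and weak constraints. It may define the input predicates of $\mathcal P$ and use predicates of its own. *Brave* and *cautious* reasoning ask whether a ground atom belongs to some answer set and to every answer set, respectively.

THEOREM 5.2. *Fix a monadic program $\mathcal P$, and consider the programs $\mathcal P\cup\Pi$, where the host $\Pi$ is part of the input. If $\mathcal P$ is tame, the problems in Table I belong to the classes in its first row. Otherwise, they are complete for the classes in its second row.*

| | Checking | Brave | Cautious | Checking, with weak constraints | Brave and cautious, with weak constraints |
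|---|---|---|---|---|---|
| tame (membership) | P | NP | co-NP | co-NP | $\Delta_2^P$ |
| not tame (completeness) | co-NP | $\Sigma_2^P$ | $\Pi_2^P$ | $\Pi_2^P$ | $\Delta_3^P$ |

Table I. The Complexity of a Fixed Monadic Program in a Variable Host

PROOF. *Membership.* By the splitting theorem [Lifschitz and Turner 1994], checking an answer set without weak constraints amounts to three tests: one for the disjunction-free rules of $\Pi$, one instance of Check($\mathcal P$), and one for the integrity constraints. For tame $\mathcal P$, all three are polynomial. The other bounds in the first row follow by guessing answer sets and by binary search on the optimal cost. The upper bounds in the second row hold for all ground programs [Leone et al. 2002], and the instantiation of $\mathcal P$ has polynomial size.

*Hardness.* Hardness of checking is Theorem 5.1. For a Boolean formula $\phi(\bar x,\bar y)$, call an assignment $\alpha$ to $\bar x$ a *witness* if $\forall\bar y\,\phi(\alpha,\bar y)$ holds. By Theorem 5.1, there is a polynomial-time computable set $M_\alpha$ that is a positive instance of Check($\mathcal P$) exactly if $\alpha$ is a witness. After renaming the constants that do not occur in $\mathcal P$, all sets $M_\alpha$ use a common polynomial-size set of constants.

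The host guesses $\alpha$ by unstratified negation, and it evaluates a circuit for $M_\alpha$ by stratified rules. It derives the input atoms of $M_\alpha$, and its integrity constraints require the derived atoms to be those of $M_\alpha$. The answer sets then correspond one-to-one to the witnesses. This gives $\Sigma_2^P$-hardness of brave reasoning and $\Pi_2^P$-hardness of cautious reasoning.

Weak constraints on different levels select the lexicographically largest witness. Deciding its last bit is $\Delta_3^P$-complete, even if a witness is known to exist [Krentel 1992]. Finally, use the formula $\neg x_0\lor\phi$, with a new guessed variable $x_0$, and a single weak constraint that prefers $x_0$. The answer set of the all-false assignment is optimal exactly if $\phi$ has no witness. So checking with weak constraints is $\Pi_2^P$-hard. □

### 5.2 The Limits of the Dichotomy

THEOREM 5.3. *Assume* P ≠ NP. *For each condition of Definition 2.1, there is a program that satisfies the other two and whose answer set checking problem is neither in* P *nor* co-NP-*complete. For condition* (3), *inequality is the only built-in needed.*

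PROOF. An SNP sentence has the form $\exists\bar S\,\forall\bar x\bigwedge_i\neg C_i$, where each $C_i$ is a conjunction of relational literals and inequalities. Consider three restrictions: the relations $\bar S$ are unary, no input relation is negated in any $C_i$, and there are no inequalities. If only two of them are imposed, every problem in NP is polynomial-time equivalent to the problem defined by some such sentence [Feder and Vardi 1998; see also Barsukov and Madelaine 2023]. By Ladner [1975], we can thus choose a sentence of intermediate complexity.

Translate it by saturation [Eiter and Gottlob 1995]. For each quantified relation $S$, write

$$S(\bar X)\;\mathtt v\;S'(\bar X).\qquad S(\bar X)\text{ :- }w.\qquad S'(\bar X)\text{ :- }w.$$

For each $i$, write $w\text{ :- }C_i$, replacing $\neg S$ by $S'$ and negation of input atoms by "not". Add the constraint :- not $w$. Finally, add an input atom $dom(X)$ to each body for each variable $X$ of the rule.

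The only possible answer set consists of the input, $w$, and all $S$-atoms and $S'$-atoms over $dom$. Its reduct has a smaller model exactly if the input structure on $dom$ satisfies the sentence. So answer set checking is equivalent to the complement of the chosen problem. The three restrictions on the sentence correspond to the three conditions of Definition 2.1. □

### 5.3 Summary of Results and Discussion

The two rows of Table I agree with the bounds of Leone et al. [2002] for head-cycle free and for unrestricted disjunction, in the presence of arbitrary negation. For monadic programs used in hosts, there is thus nothing in between. Their observation that hard checking leads to the second level holds for each such program individually. If P ≠ NP, tameness characterizes the monadic programs with polynomial answer set checking.

## 6. CONCLUSION

We have shown that answer set checking has a decidable dichotomy on monadic programs. The same criterion determines whether such a program, placed in a host, reaches the second level of the Polynomial Hierarchy, provided that the hierarchy does not collapse.

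The classification concerns data complexity. The decision procedure is an exhaustive search over very large templates, and the polynomial algorithms rely on the general CSP algorithms, so we claim no practical efficiency for either. We have not classified brave reasoning for a fixed program whose input consists only of facts. The exact complexity of deciding tameness also remains open.
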